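# How Large Can the Box Be? Sharp Limits on Uniform Inference for Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Budanova and Mbakop (2026) use estimated box constraints to obtain pointwise valid confidence intervals whose endpoints lie within $O_p(N^{-1/2})$ of the value of a linear program (LP). We determine when this guarantee can be combined with uniform validity over all LPs that have a primal solution in a box of radius $a_N$ and a dual solution in a box of radius $b_N$. Dimensions are fixed, and our lower bounds use a Gaussian model with nonsingular covariance. With at least two variables and two constraints, the combination is possible if and only if $\min(a_N,b_N)=O(1)$ and $\max(a_N,b_N)=o(\sqrt N)$. We also find the optimal rate at each LP that has a nonzero objective and solutions strictly inside the boxes. When both radii are $o(\sqrt N)$, this rate is $\min(a_N,b_N)/\sqrt N$ if the primal and dual optimal sets are both unbounded, and $N^{-1/2}$ otherwise. Inverting valid tests of dual feasibility can miss the optimal rate by a factor $b_N$. A lifted system based on complementary slackness attains it, using only LPs of polynomial size.

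## 1 Introduction

This paper asks how much uniformity is compatible with root-$N$ inference on

$$
v(\mu)=\max\{\rho^\top x\mid Mx\le\beta\}=\min\{\beta^\top y\mid y\ge0,\ M^\top y=\rho\},\tag{1.1}
$$

where $M\in\mathbb R^{p\times d}$ and $\mu=(\rho,\beta,M)$ is estimated from $N$ observations.

Budanova and Mbakop (2026), henceforth BM, invert tests of primal and dual feasibility after confining the solutions to an estimated box. The only condition they place on the geometry of the LP is that its value be finite. Their intervals are pointwise valid, with endpoints within $O_p(N^{-1/2})$ of the value (their Theorem 5.6). They obtain uniform validity under a bound on Hoffman constants. They also obtain it when known constraints bound the variables, at the cost of a nonconvex program for each bootstrap draw (their Theorem 5.15).

Their construction suggests measuring uniformity by the size of the box. Let $\mathcal M(a,b)$ be the set of $\mu$ for which (1.1) has optimal solutions with $\|x\|_\infty\le a$ and $\|y\|_\infty\le b$. These classes impose no rank condition or constraint qualification. As $a$ and $b$ grow, they exhaust the LPs with finite value.

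Our first result says exactly how fast the radii may grow. Consider a Gaussian model with nonsingular covariance and fixed $p,d\ge2$. An interval can be uniformly valid over $\mathcal M(a_N,b_N)$ and keep the pointwise guarantee of BM at every LP with finite value if and only if

$$
\min(a_N,b_N)=O(1)\qquad\text{and}\qquad\max(a_N,b_N)=o(\sqrt N).\tag{1.2}
$$

One box may therefore grow almost as fast as $\sqrt N$, but the two cannot grow together, however slowly. Moreover, for any interval with the pointwise guarantee, the limiting worst-case coverage over $\mathcal M(R,R)$ tends to zero as $R$ increases. No better estimator of the box can change this.

Our second result gives the optimal rate for each endpoint, in the same model, at every LP with $\rho\neq0$ and solutions strictly inside the boxes. If both radii are $o(\sqrt N)$, uniformity affects the rate only when both optimal sets are unbounded. It then costs a factor equal to the *smaller* radius.

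Our third result concerns how these rates can be reached. At some LPs, every lower confidence bound that inverts valid tests of the boxed dual system has excess length of order at least $b_N/\sqrt N$, although $N^{-1/2}$ is attainable. The missing information is complementary slackness. This is a nonconvex condition, but we show that one round of linearization retains enough of it to attain the optimal rates. The resulting interval needs no grid and no optimization inside the bootstrap, and its guarantees allow a singular covariance matrix.

**Related literature.** Apart from BM, the closest work is the revised version of Voronin (2025). For primal variables in a known compact set, he shows that a debiased penalty estimator is pointwise root-$N$ consistent for any diverging penalty of order $o(\sqrt N)$. A penalty acts as a dual box, so that result anticipates our finding that the larger radius can be free. His uniformly valid intervals require a lower bound on the singular values of binding constraints. For bounded $\rho$, this confines the LP to a fixed class $\mathcal M(a,b)$. He also proves that uniformly consistent estimation is impossible without restrictions, and Step 4 of our lower bound generalizes his example of a discontinuous value. Goff and Mbakop (2025) and Bai et al. (2026) give impossibility results for unrestricted feasibility tests. To our knowledge, these papers do not determine optimal rates as a function of the radii.

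Hsieh, Shi and Shum (2022) use complementary slackness for inference on optimal solutions, through programs with complementarity constraints. Our linearization is the reformulation-linearization technique (Sherali and Alameddine, 1992). Xu and Burer (2017) use related relaxations for sensitivity analysis with $M$ fixed. The new point here is that the first level of the relaxation is statistically rate-optimal. On the stability of LPs, see Robinson (1977), Cánovas et al. (2016) and Gisbert et al. (2019). The two-point argument behind our lower bounds is standard (Low, 1997; Cai and Low, 2004).

Section 2 gives two examples. Section 3 introduces the lifted system, and Section 4 builds intervals from it. Section 5 states the results. The proofs are in the Appendix.

### 1.1 Notation

We write $\wedge$ and $\vee$ for minimum and maximum, $\|\cdot\|$ for the Euclidean norm, and $\mathbf 1$ for a vector of ones. The subvector of $u$ indexed by $I\subseteq[p]$ is $u_I$. Errors in the coefficients are measured by

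$$
\|\mu\|_*=\|\rho\|_1\vee\max_i\Big(|\beta_i|+\sum_j|M_{ij}|\Big).
$$

The set of $\mu$ with finite value is $\mathcal M$. Radii take values in $[1,\infty]$, and a constraint involving an infinite radius is omitted. The dimensions $p,d$ and the level $\alpha\in(0,1/2)$ are fixed.

## 2 Motivating Examples

The first example shows where the smaller radius enters. The second is a case in which the larger radius should not enter.

**Example 2.1 (Two unbounded optimal sets).** Consider

$$
\max\ x_1+\theta_1x_2\qquad\text{s.t.}\qquad x_1\le0,\quad -x_1+\theta_2x_2\le\theta_3 .
$$

At $\theta=0$ the value is zero. The objective is point identified by two inequalities, while $x_2$ is not identified at all. At $\theta=(\epsilon,\epsilon/m,\epsilon)$ with $m\ge1$, the vectors $x=(0,m)$ and $y=(1+m,m)$ are optimal, and the value is $\epsilon m$. A perturbation of order $N^{-1/2}$ thus moves the value by order $m/\sqrt N$, provided that both boxes have room for solutions of size $m$.

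**Example 2.2 (One unbounded optimal set).** The degenerate simulation design in Section 6.1 of BM, taken from Voronin (2025), is

$$
\max\ -x_1\qquad\text{s.t.}\qquad x_1-x_2\le0,\quad x_2-x_1\le0,\quad -x_1\le1,\quad x_1\le1 .
$$

Its value is one, and its only primal solution is $(-1,-1)$. The dual solutions are $(l,l,1,0)$ for $l\ge0$. At $l=b_N$, sampling error in the dual objective has order $b_N/\sqrt N$, and a test of dual feasibility must allow for it. Nevertheless, we will obtain an interval with root-$N$ endpoints for every $b_N\to\infty$ with $b_N=o(\sqrt N)$.

## 3 A Lifted Characterization of the Inference Problem

Let $z=(x,u,y,v)$, where $u\in\mathbb R^p$ is a vector of slacks. Fix an estimate $\hat\mu$, a tolerance $\epsilon>0$, and radii $a,b$. For each of the $2d$ signed coordinate vectors $e\in\mathbb R^d$, let $K_e$ be the polyhedron of all $z$ satisfying

$$
\begin{gathered}
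u\ge0,\qquad 0\le y\le b\mathbf 1,\qquad \|x\|_\infty\le e^\top x\le a,\\
\|\hat Mx+u-\hat\beta\|_\infty\vee|\hat\rho^\top x-v|\le\epsilon\tau,\qquad
\|\hat M^\top y-\hat\rho\|_\infty\vee|\hat\beta^\top y-v|\le\epsilon\sigma,
\end{gathered}\tag{3.1}
$$

where $\tau=1+e^\top x$ and $\sigma=1+\mathbf 1^\top y$. On $K_e$ we have $\tau=1+\|x\|_\infty$, so the tolerances scale with the size of the candidate solution.

System (3.1) omits the conditions $u_iy_i=0$. To impose them linearly, put $\bar z=(1,z^\top)^\top$ and write $K_e=\{z\mid G_e\bar z\ge0\}$, where the first row of $G_e$ represents the inequality $1\ge0$. Now replace $\bar z\bar z^\top$ by a symmetric matrix $Z$, indexed by $0$ and the coordinates of $z$. The *lifted system* is

$$
Z_{00}=1,\qquad G_eZG_e^\top\ge0\ \text{ entrywise},\qquad Z_{u_iy_i}=0\quad(i\in[p]).\tag{3.2}
$$

It is linear in $Z$, and the entry $Z_{0v}$ plays the role of the value.

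**Proposition 3.1.** *If $\mu\in\mathcal M(a,b)$ and $\|\hat\mu-\mu\|_*\le\epsilon$, then for some $e$ the system (3.2) has a solution with $Z_{0v}=v(\mu)$.*

*Proof.* Take an optimal pair $(x,y)$ in the boxes, and put $u=\beta-Mx$ and $v=v(\mu)$. Choose $e$ with $e^\top x=\|x\|_\infty$. Replacing $\mu$ by $\hat\mu$ changes the primal residuals by at most $\|\hat\mu-\mu\|_*\tau$ and the dual residuals by at most $\|\hat\mu-\mu\|_*\sigma$. Hence $z\in K_e$. By complementary slackness, $Z=\bar z\bar z^\top$ solves (3.2). ∎

## 4 Construction of confidence intervals

Let $\hat q>0$ be a critical value for $\sqrt N\|\hat\mu-\mu\|_*$, as in Assumption 5.1 below.

**Intervals with given boxes.** Let $\hat\epsilon$ be the smallest number of the form $2^k\hat q/\sqrt N$, $k=0,1,\dots$, at which (3.2) is feasible for some $e$. It exists because $z=0$ satisfies (3.1) once $\epsilon\ge\|\hat\mu\|_*$. Define

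$$
CI(a,b)=[\inf Z_{0v},\ \sup Z_{0v}],
$$

where $e$ and $Z$ range over all solutions of (3.2) with $\epsilon=\hat\epsilon$. The doubling serves only to keep the interval nonempty.

**Intervals with estimated boxes.** To cover LPs outside the given boxes pointwise, we use a variant of the estimated box of BM. With $s_N=N^{-1/4}$, let

$$
\hat R=1+\min\Big\{\|(x,y)\|_\infty\ \Big|\ y\ge0,\ \hat Mx\le\hat\beta+s_N\mathbf 1,\ \|\hat M^\top y-\hat\rho\|_\infty\le s_N,\ \hat\beta^\top y\le\hat\rho^\top x+s_N\Big\},
$$

and let $\hat R=1$ if this program is infeasible. Define

$$
CI^{\rm est}(a,b)=CI(a\vee\hat R,\ b\vee\hat R).
$$

**Remark 4.1.** Given $\hat\epsilon$, the endpoints require $4d$ LPs, each with $O((p+d)^2)$ variables and constraints. Finding $\hat\epsilon$ takes at most $1+\log_2(1\vee\sqrt N\|\hat\mu\|_*/\hat q)$ doublings. No rank or set of binding constraints is estimated.

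## 5 Statistical properties

Let $\mathcal Q$ be a class of data-generating processes (DGPs) with $\mu(Q)\in\mathcal M$ for all $Q\in\mathcal Q$. Write $v_0=v(\mu(Q))$. An interval $\hat C=[\hat L,\hat U]$, possibly with an infinite endpoint, is *uniformly valid over* $\mathcal M(a_N,b_N)$ if

$$
\liminf_{N\to\infty}\ \inf_{Q\in\mathcal Q:\ \mu(Q)\in\mathcal M(a_N,b_N)}Q(v_0\in\hat C)\ge1-\alpha .
$$

It is *root-$N$ localized at $Q$* if $(v_0-\hat L)_+$ and $(\hat U-v_0)_+$ are $O_p(N^{-1/2})$ under $Q$. This is the property in Theorem 5.6 of BM.

The upper bounds use the first assumption below, and the lower bounds use the second.

**Assumption 5.1.** Under each $Q\in\mathcal Q$, both $\hat q$ and $\sqrt N\|\hat\mu-\mu(Q)\|_*$ are $O_p(1)$. Moreover,

$$
\liminf_{N\to\infty}\inf_{Q\in\mathcal Q}Q\big(\sqrt N\|\hat\mu-\mu(Q)\|_*\le\hat q\big)\ge1-\alpha .
$$

This follows from the uniform central limit theorem and uniform bootstrap consistency in Appendix B of BM. Take $\hat q$ to be the bootstrap $(1-\alpha)$-quantile plus any fixed positive constant. Under those conditions, the Prohorov distance between the bootstrap and sampling laws vanishes uniformly in probability. So, with probability tending to one uniformly, $\hat q$ is at least a $(1-\alpha-o(1))$-quantile of the sampling law. Known coefficients and singular covariance matrices are allowed.

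**Assumption 5.2.** There is a positive definite matrix $V$ such that, for every $\mu\in\mathcal M$, the class $\mathcal Q$ contains the DGP $Q_\mu$ under which the observations are i.i.d. $\mathcal N(\mu,V)$, with $\mu(Q_\mu)=\mu$.

The Gaussian model itself satisfies both assumptions, with $\hat\mu$ the sample mean.

**Theorem 5.3.** *Let $a_N,b_N\in[1,\infty]$.*

1. *Suppose Assumption 5.1 and condition (1.2) hold. Then $CI^{\rm est}(a_N,b_N)$ is uniformly valid over $\mathcal M(a_N,b_N)$. At every $Q\in\mathcal Q$, it has asymptotic coverage at least $1-\alpha$ and is root-$N$ localized.*
2. *Suppose Assumption 5.2 holds and $p,d\ge2$. If some interval is uniformly valid over $\mathcal M(a_N,b_N)$ and root-$N$ localized at every $Q\in\mathcal Q$, then (1.2) holds.*

We next give the optimal rates LP by LP. The dichotomy in the following assumption can always be arranged along a subsequence.

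**Assumption 5.4.** We have $a_N\wedge b_N<\infty$. The ratio $a_N/\sqrt N$ either tends to zero ($\chi_a=0$) or is bounded away from zero ($\chi_a=1$). The same holds for $b_N/\sqrt N$, with indicator $\chi_b$.

Fix $\mu_0=(\rho,\beta,M)\in\mathcal M$, with value $v_0$ and optimal sets $X^*$ and $Y^*$. Let $\iota_X=1$ if $X^*$ is unbounded and $\iota_X=0$ otherwise. Define $\iota_Y$ likewise. The ranges of the two objectives, possibly infinite, are

$$
W^-=v_0-\inf\{\rho^\top x\mid Mx\le\beta\},\qquad W^+=\sup\{\beta^\top y\mid y\ge0,\ M^\top y=\rho\}-v_0 .
$$

In a partially identified model, $W^-$ is the length of the identified interval. Put

$$
\begin{aligned}
r_N^-&=\frac{1+\iota_X\iota_Y(a_N\wedge b_N)}{\sqrt N}+\iota_Y\chi_b\min\Big\{a_N,\frac{b_N}{\sqrt N},W^-\Big\},\\
r_N^+&=\frac{1+\iota_X\iota_Y(a_N\wedge b_N)}{\sqrt N}+\iota_X\chi_a\min\Big\{b_N,\frac{a_N}{\sqrt N},W^+\Big\}.
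\end{aligned}\tag{5.1}
$$

We call $\mu_0$ *interior* if it has an optimal pair with $\|x^*\|_\infty<\liminf a_N$ and $\|y^*\|_\infty<\liminf b_N$. Every $\mu_0\in\mathcal M$ is interior when both radii diverge.

**Theorem 5.5.** *Suppose Assumption 5.4 holds.*

1. *Suppose Assumption 5.2 holds, and let $\mu_0$ be interior with $\rho\ne0$. There is $c>0$ such that every interval that is uniformly valid over $\mathcal M(a_N,b_N)$ satisfies*
$$
\liminf_{N\to\infty}Q_{\mu_0}(\hat L\le v_0-c\,r_N^-)\ge c,\qquad \liminf_{N\to\infty}Q_{\mu_0}(\hat U\ge v_0+c\,r_N^+)\ge c .
$$
2. *Suppose Assumption 5.1 holds. Then $[\hat L,\hat U]=CI(a_N,b_N)$ is uniformly valid over $\mathcal M(a_N,b_N)$. If $\mu(Q)=\mu_0$ belongs to $\mathcal M(a_N,b_N)$ for all large $N$, then under $Q$,*
$$
(v_0-\hat L)_+=O_p(r_N^-),\qquad(\hat U-v_0)_+=O_p(r_N^+).
$$

**Remark 5.6.** When both radii are $o(\sqrt N)$, the two rates have a common value $r_N$. Its order is $(a_N\wedge b_N)/\sqrt N$ if both optimal sets are unbounded, and $N^{-1/2}$ otherwise. In this regime the perturbations in the proof can be scaled by any small constant. Hence, for each $\gamma>0$ there is $c>0$ such that, under the conditions of part 1, the length is at least $c\,r_N$ with asymptotic probability at least $1-2\alpha-\gamma$.

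The transition at $\sqrt N$ is abrupt. In Example 2.2, $r_N^-=N^{-1/2}$ for every $b_N=o(\sqrt N)$. If $b_N=\lambda\sqrt N$, then $r_N^-$ does not tend to zero, however small $\lambda>0$ is.

**Remark 5.7.** Suppose known constraints imply $\|x\|_\infty\le a$, as when $x$ is a probability vector. This is the setting of the first part of Theorem 5.15 of BM, which gives an upper confidence bound. Here $\iota_X=0$. Under Assumption 5.1, the two-sided interval $CI(a,b_N)$ is root-$N$ localized at every DGP whenever $b_N\to\infty$ and $b_N=o(\sqrt N)$. It is uniformly valid over all DGPs with a dual solution of size at most $b_N$. With $b_N=\infty$, it is uniformly valid over all of $\mathcal Q$, and its upper endpoint keeps the root-$N$ rate.

### 5.1 Consequences for Estimated Boxes and Feasibility Tests

One might hope that an estimated box adapts to any fixed but unknown bound on the solutions. The next result rules this out for every procedure. It applies in particular to the intervals of BM under the conditions of their Theorem 5.6.

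**Proposition 5.8.** *Suppose Assumption 5.2 holds and both optimal sets of $\mu_0$ are unbounded. If $(v_0-\hat L)_+$ or $(\hat U-v_0)_+$ is $O_p(N^{-1/2})$ under $Q_{\mu_0}$, then*

$$
\lim_{R\to\infty}\ \limsup_{N\to\infty}\ \inf_{\mu\in\mathcal M(R,R)}Q_\mu\big(v(\mu)\in[\hat L,\hat U]\big)=0 .
$$

The last result concerns lower confidence bounds obtained from the boxed dual system

$$
0\le y\le b_N\mathbf 1,\qquad M^\top y=\rho,\qquad\beta^\top y\le v.\tag{5.2}
$$

**Proposition 5.9.** *Suppose Assumption 5.2 holds and $b_N=o(\sqrt N)$. Let $\mu_0$ be interior, with $\iota_Y=1$ and $W^->0$. Let $\hat C$ be the set of values $v$ accepted by a family of tests. Suppose these tests have asymptotic level $\alpha$ uniformly over the pairs $(\mu,v)$ for which $\mu\in\mathcal M(a_N,\infty)$ and (5.2) is feasible. Then, for some $c>0$,*

$$
\liminf_{N\to\infty}Q_{\mu_0}\big(v_0-c\,b_N/\sqrt N\in\hat C\big)\ge c .
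$$

Example 2.2, with all coefficients estimated and diverging radii, meets the conditions on $\mu_0$. Its optimal rate is $N^{-1/2}$. The reduction to (5.2) therefore loses a factor $b_N$ there, whichever test is used.

## 6 Conclusion

In the Gaussian model with $p,d\ge2$, condition (1.2) is the exact limit to which root-$N$ inference on LP values can be made uniform over box classes. Formula (5.1) gives the cost of exceeding that limit, and a linearization of complementary slackness attains it.

Our results concern rates. The constants depend on the LP, and we do not claim that the proposed intervals have exact coverage or the best constants. When some coefficients are known or tied together, the upper bounds still hold, but faster rates may be possible at particular LPs. Sharp constants and growing dimensions are left open.

## References

Bai, Y., K. Ponomarev, A. Santos, A. M. Shaikh, M. Tabord-Meehan and A. Torgovitsky (2026). Inference for linear systems with unknown coefficients. arXiv:2604.24904.

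Budanova, S. and E. D. Mbakop (2026). Inference on linear programs via feasibility testing. arXiv:2610.25453.

Cai, T. T. and M. G. Low (2004). An adaptation theory for nonparametric confidence intervals. *Annals of Statistics* 32.

Cánovas, M. J., A. Hantoute, J. Parra and F. J. Toledo (2016). Calmness modulus of fully perturbed linear programs. *Mathematical Programming* 158.

Gisbert, M. J., M. J. Cánovas, J. Parra and F. J. Toledo (2019). Lipschitz modulus of the optimal value in linear programming. *Journal of Optimization Theory and Applications* 182.

Goff, L. and E. D. Mbakop (2025). Testing the solvability of systems of linear inequalities. arXiv:2506.06776.

Goldman, A. J. and A. W. Tucker (1956). Theory of linear programming. In *Linear Inequalities and Related Systems*. Princeton University Press.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49.

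Hsieh, Y.-W., X. Shi and M. Shum (2022). Inference on estimators defined by mathematical programming. *Journal of Econometrics* 226.

Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics* 25.

Mangasarian, O. L. and R. R. Meyer (1979). Nonlinear perturbation of linear programs. *SIAM Journal on Control and Optimization* 17.

Robinson, S. M. (1977). A characterization of stability in linear programming. *Operations Research* 25.

Sherali, H. D. and A. Alameddine (1992). A new reformulation-linearization technique for bilinear programming problems. *Journal of Global Optimization* 2.

Voronin, A. (2025). The linear programming approach to partially identified models. arXiv:2503.14940, revised version.

Xu, G. and S. Burer (2017). Robust sensitivity analysis of the optimal value of linear programming. *Optimization Methods and Software* 32.

## Appendix A. Proofs of the Main Results

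We use three classical facts.

- **Hoffman's bound** (Hoffman, 1952). The distance from a point to a nonempty polyhedron is at most a constant times its largest constraint violation. The constant does not depend on the point.
- **Strict complementarity** (Goldman and Tucker, 1956). An LP with finite value has an optimal pair with $\beta-Mx+y>0$.
- **Affine Farkas lemma.** An affine function that is nonnegative on a nonempty polyhedron is a nonnegative combination of its defining inequalities and the constant $1$.

The constant $C$ may change between occurrences. It never depends on $N$.

### A.1 Proof of Theorem 5.5, part 1

By interiority, there is $\eta\in(0,1)$ such that $\|x^*\|_\infty\le(1-\eta)a_N$ and $\|y^*\|_\infty\le(1-\eta)b_N$ for all large $N$.

If $\iota_X=1$, choose a recession direction $\xi$ of $X^*$ with $\|\xi\|_\infty=1$, and a signed coordinate vector $e$ with $e^\top\xi=1$. Then $M\xi\le0$ and $\rho^\top\xi=0$.

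If $\iota_Y=1$, choose a recession direction $w\ge0$ of $Y^*$ with $\|w\|_\infty=1$, and a coordinate vector $f$ with $f^\top w=1$. Then $M^\top w=0$ and $\beta^\top w=0$.

**Step 1: Reduction to two points.** Suppose $\sqrt N\|V^{-1/2}(\mu'-\mu_0)\|\le H$. The Neyman–Pearson lemma gives, for every event $A$,

$$
Q_{\mu_0}(A)\ge\Phi\big(\Phi^{-1}(Q_{\mu'}(A))-H\big),\tag{A.1}
$$

where $\Phi$ is the standard normal distribution function. Take $A=\{v(\mu')\in\hat C\}$. It then suffices to find $\mu'\in\mathcal M(a_N,b_N)$ within $C/\sqrt N$ of $\mu_0$ whose value is at most $v_0-c\,r_N^-$, and another whose value is at least $v_0+c\,r_N^+$.

Each rate in (5.1) is a sum of three terms. We give a construction for each term and, for each $N$, use the one whose term is largest.

**Step 2: The term $N^{-1/2}$.** Let $t=\pm N^{-1/2}$, and replace $\beta$ by $\beta+tM\rho/\|\rho\|^2$. The pair $(x^*+t\rho/\|\rho\|^2,\ y^*)$ is optimal for the new program and lies in the boxes for large $N$. The new value is $v_0+t$.

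**Step 3: The smaller radius.** Suppose $\iota_X=\iota_Y=1$. Let $m\ge m_0:=1\vee2\|x^*\|_\infty\vee2\|y^*\|_\infty$, and put

$$
x'=x^*+m\xi,\qquad y'=y^*+mw .
$$

This pair is optimal for $\mu_0$, and both $e^\top x'$ and $f^\top y'$ lie in $[m/2,3m/2]$. For $t=\pm1/(m\sqrt N)$, change three coefficients:

$$
M'=M+tfe^\top,\qquad\beta'=\beta+t(e^\top x')f,\qquad\rho'=\rho+t(f^\top y')e .
$$

Then $\beta'-M'x'=\beta-Mx'$ and $M'^\top y'=\rho'$. So $(x',y')$ is feasible and complementary for $\mu'$, and hence optimal. Its value is $v_0+t(e^\top x')(f^\top y')$. Therefore

$$
\|\mu'-\mu_0\|_*\le\frac3{\sqrt N},\qquad\pm\big(v(\mu')-v_0\big)\ge\frac m{4\sqrt N}.\tag{A.2}
$$

If $\eta(a_N\wedge b_N)\ge m_0$, take $m=\eta(a_N\wedge b_N)$, which keeps $(x',y')$ in the boxes. Otherwise $a_N\wedge b_N<m_0/\eta$, and Step 2 accounts for this term.

**Step 4: A radius of order at least $\sqrt N$.** Suppose $\iota_Y=\chi_b=1$ and $W^->0$. Choose $\zeta$ with $\rho^\top\zeta=-1$ such that $x^*+\Delta\zeta$ is feasible for every finite $\Delta\in[0,W^-]$. If $W^-$ is finite, $\zeta$ points from $x^*$ to a minimizer of the objective. Otherwise it is a recession direction of the feasible set. Put

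$$
\kappa=1\wedge\frac{\eta}{\|\zeta\|_\infty},\qquad\Delta=\kappa\min\Big\{a_N,\frac{b_N}{\sqrt N},W^-\Big\},\qquad x'=x^*+\Delta\zeta .
$$

Then $\Delta$ is finite and $\|x'\|_\infty\le a_N$. For $t>0$, change one row:

$$
M'=M+tf\rho^\top,\qquad\beta'=\beta+t(v_0-\Delta)f,\qquad\rho'=\rho.\tag{A.3}
$$

For $\mu'$, the vector $x'$ is primal feasible and $w/t$ is dual feasible. Both have objective $v_0-\Delta$, so $v(\mu')=v_0-\Delta$.

Take $1/t=b_N\wedge\big((1+\Delta)\sqrt N\big)$. Then $\mu'\in\mathcal M(a_N,b_N)$. Since $\Delta\le b_N/\sqrt N$ and $\chi_b=1$,

$$
\|\mu'-\mu_0\|_*\le Ct(1+\Delta)\le C\big(b_N^{-1}+N^{-1/2}\big)\le C/\sqrt N .
$$

For the upper endpoint, suppose $\iota_X=\chi_a=1$ and $W^+>0$. The same reasoning gives a constant $\kappa'\in(0,1]$ and a dual feasible $y'$ with

$$
\|y'\|_\infty\le b_N,\qquad\beta^\top y'=v_0+\Delta,\qquad\Delta=\kappa'\min\{b_N,a_N/\sqrt N,W^+\}.
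$$

With $1/t=a_N\wedge\big((1+\Delta)\sqrt N\big)$, change one column:

$$
M'=M+t\beta e^\top,\qquad\rho'=\rho+t(v_0+\Delta)e,\qquad\beta'=\beta .
$$

Now $\xi/t$ and $y'$ are feasible for $\mu'$, lie in the boxes, and have common objective $v_0+\Delta$. As before, $\|\mu'-\mu_0\|_*\le C/\sqrt N$. ∎

The argument applies unchanged along any subsequence of sample sizes.

### A.2 Proof of Theorem 5.5, part 2

Let $\mu(Q)\in\mathcal M(a_N,b_N)$. If $\sqrt N\|\hat\mu-\mu(Q)\|_*\le\hat q$, then Proposition 3.1 applies with $\epsilon=\hat\epsilon$, and the interval covers $v_0$. Assumption 5.1 gives uniform validity.

Now fix $Q$ with $\mu(Q)=\mu_0$. By Proposition 3.1, for large $N$ the lifted system is feasible for some $e$ whenever $\epsilon\ge\|\hat\mu-\mu_0\|_*$. Hence

$$
\hat\epsilon\le\frac{\hat q}{\sqrt N}\vee2\|\hat\mu-\mu_0\|_*,\qquad\text{so}\qquad\delta:=\hat\epsilon+\|\hat\mu-\mu_0\|_*=O_p(N^{-1/2}).\tag{A.4}
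$$

Apply Lemma B.2. If $\chi_b=0$, then $\delta b_N\to0$ in probability, and the last term of (B.5) vanishes with probability tending to one. If $\chi_b=1$, use

$$
\min\{a_N,\delta b_N,W^-\}\le(1\vee\sqrt N\delta)\min\{a_N,b_N/\sqrt N,W^-\}.
$$

In both cases $(v_0-\hat L)_+=O_p(r_N^-)$. The bound on $\hat U$ follows from (B.6) in the same way. ∎

### A.3 Proof of Theorem 5.3

**Part 1.** Proposition 3.1 and Lemma B.2 are deterministic, so they apply to random radii. Since the radii used are at least $a_N$ and $b_N$, uniform validity follows as in Section A.2.

Fix $Q$, and let $R_0$ be the smallest sup-norm of an optimal pair. With probability tending to one, a pair attaining $R_0$ is feasible in the program defining $\hat R$, so $\hat R\le1+R_0$. A minimizer of that program then has norm at most $R_0$. It therefore violates the system

$$
y\ge0,\qquad Mx\le\beta,\qquad M^\top y=\rho,\qquad\beta^\top y\le\rho^\top x
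$$

by $O_p(N^{-1/4})$. This system describes $X^*\times Y^*$, so Hoffman's bound gives $R_0\le\hat R-1+o_p(1)$.

Thus $R_0\le\hat R\le1+R_0$ with probability tending to one. On this event, $\mu(Q)\in\mathcal M(a_N\vee\hat R,b_N\vee\hat R)$. This gives pointwise coverage and (A.4). By (1.2), the smaller radius is $O_p(1)$, and $\delta$ times the larger radius is $o_p(1)$. Lemma B.2 now gives root-$N$ localization.

**Part 2.** Consider two programs that maximize $x_1/2$ and have first constraint $x_1\le0$. In program I, the other $p-1$ constraints are $0^\top x\le0$. In program II, they are $0^\top x\le1$.

Both programs have the optimal pair $x^*=0$, $y^*=(1/2,0,\dots,0)$, so they are interior for all radii. Since $p,d\ge2$, program I has $\iota_X=\iota_Y=1$ and $W^-=\infty$. Program II has $\iota_X=1$ and $W^+=\infty$.

Shrinking the radii preserves uniform validity. If (1.2) fails, one of the following holds along a subsequence.

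- $a_N\wedge b_N\to\infty$. Shrink both radii to $a_N\wedge b_N\wedge N^{1/4}$. Then $\sqrt N r_N^-\to\infty$ at program I.
- $b_N/\sqrt N$ is bounded away from zero. Shrink $a_N$ to $1$. Then $r_N^-$ is bounded away from zero at program I.
- $a_N/\sqrt N$ is bounded away from zero. Shrink $b_N$ to $1$. Then $r_N^+$ is bounded away from zero at program II.

In each case, part 1 of Theorem 5.5 contradicts root-$N$ localization. ∎

### A.4 Proof of Proposition 5.8

For $R\ge2m_0$, apply Step 3 of Section A.1 with any optimal pair and $m=R/2$. Choose the sign that corresponds to the localized endpoint. The resulting $\mu'$ belongs to $\mathcal M(R,R)$. By (A.2) and localization,

$$
\lim_{R\to\infty}\limsup_{N\to\infty}Q_{\mu_0}\big(v(\mu')\in[\hat L,\hat U]\big)=0 .
$$

By (A.2), inequality (A.1) holds with an $H$ that depends on neither $N$ nor $R$. So the same limit holds with $Q_{\mu'}$ in place of $Q_{\mu_0}$. ∎

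### A.5 Proof of Proposition 5.9

Define $\mu'$ by (A.3), now with $\Delta=\kappa(1\wedge W^-)$ and $t=N^{-1/2}$. Then $\mu'\in\mathcal M(a_N,\infty)$ and $\|\mu'-\mu_0\|_*\le C/\sqrt N$. Put $\lambda=\eta b_Nt$, which is below one for large $N$, and let

$$
y=\lambda\,\frac wt+(1-\lambda)\frac{y^*}{1+tf^\top y^*}.
$$

The vectors $w/t$ and $y^*/(1+tf^\top y^*)$ are dual feasible for $\mu'$. The first has objective $v_0-\Delta$, and the second has objective at most $v_0$. Also, $\|y\|_\infty\le\eta b_N+(1-\eta)b_N=b_N$.

Hence (5.2) is feasible for $\mu'$ at $v=v_0-\eta\Delta b_N/\sqrt N$. The test accepts this $v$ with probability at least $1-\alpha-o(1)$ under $Q_{\mu'}$. Inequality (A.1) completes the proof. ∎

## Appendix B. Supporting Lemmas

Fix $\mu_0=(\rho,\beta,M)\in\mathcal M$ with value $v_0$. In this appendix, all constants depend only on $\mu_0$.

Let $Z$ solve (3.2), and write $K=K_e$. Define a linear functional $\mathcal L$ on polynomials in $z$ of degree at most two by $\mathcal L[\bar z_j\bar z_k]=Z_{jk}$. Then

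$$
\mathcal L[1]=1,\qquad\mathcal L[v]=Z_{0v},\qquad\mathcal L[u_iy_i]=0 .
$$

The first column of the inequality $G_eZG_e^\top\ge0$ shows that the point $\mathcal L[z]$ belongs to $K$. In particular, $K$ is nonempty. By the affine Farkas lemma, $\mathcal L[\ell\ell']\ge0$ whenever $\ell$ and $\ell'$ are affine and nonnegative on $K$.

It follows that, for affine functions $\ell,\ell',F,F'$,

$$
|\ell|\le F\ \text{ and }\ |\ell'|\le F'\ \text{ on }K\qquad\Longrightarrow\qquad|\mathcal L[\ell\ell']|\le\mathcal L[FF'].\tag{B.1}
$$

Indeed, $2(FF'\pm\ell\ell')=(F+\ell)(F'\pm\ell')+(F-\ell)(F'\mp\ell')$.

The first lemma is the main step of the upper bound. When both residuals are small, the error in the value is controlled by the smaller one. It extends to lifted solutions the classical fact that a maximizer of a slightly perturbed linear objective also maximizes the original one (see Mangasarian and Meyer, 1979).

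**Lemma B.1.** *There are $c_0,C>0$ with the following property. Suppose $\epsilon_P,\epsilon_D\le c_0$ and, at every point of $K$,*

$$
\|Mx+u-\beta\|_\infty\vee|\rho^\top x-v|\le\epsilon_P,\qquad\|M^\top y-\rho\|_\infty\vee|\beta^\top y-v|\le\epsilon_D .
$$

*Then $|Z_{0v}-v_0|\le C(\epsilon_P\wedge\epsilon_D)$.*

*Proof.* We take $c_0\le1$ and put $\gamma=\epsilon_P+\epsilon_D$. Inequalities between functions of $z$ are asserted on $K$.

**Step 1: A symmetric formulation.** Let $(x^\circ,y^\circ)$ be a strictly complementary optimal pair, and let $u^\circ=\beta-Mx^\circ$. Let $\mathcal S\subseteq\mathbb R^p$ be the range of $M$. The linear functions $g=u^\top y^\circ$ and $h=y^\top u^\circ$ are nonnegative on $K$. Since

$$
(\beta-Mx)^\top y^\circ=v_0-\rho^\top x,\qquad h=\beta^\top y-(M^\top y)^\top x^\circ,
$$

we have

$$
|g-(v_0-v)|\le C\epsilon_P,\qquad|h-(v-v_0)|\le C\epsilon_D.\tag{B.2}
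$$

Together with the hypotheses, this gives

$$
\operatorname{dist}(u,u^\circ+\mathcal S)\le C\epsilon_P,\qquad\operatorname{dist}(y,y^\circ+\mathcal S^\perp)\le C\epsilon_D,\qquad g+h\le C\gamma.\tag{B.3}
$$

We will show that $\mathcal L[g]\le C\epsilon_P$. The argument uses only (B.3), the inequalities $u,y\ge0$, strict complementarity, and the properties of $\mathcal L$. These are unchanged when $(u,u^\circ,\mathcal S,\epsilon_P)$ is exchanged with $(y,y^\circ,\mathcal S^\perp,\epsilon_D)$. So the argument also gives $\mathcal L[h]\le C\epsilon_D$. Since $\mathcal L[g],\mathcal L[h]\ge0$, the lemma then follows from (B.2).

For $I\subseteq[p]$, let $\Pi_I$ be the orthogonal projection of $\mathbb R^I$ onto $\{s_I\mid s\in\mathcal S\}$. A vector $\omega$ supported on $I$ lies in $\mathcal S^\perp$ if and only if $\Pi_I\omega_I=0$. Consequently,

$$
\|\Pi_I\omega_I\|\le C\big(\operatorname{dist}(\omega,\mathcal S^\perp)+\|\omega_{I^c}\|\big)\qquad\text{for all }\omega\in\mathbb R^p,\tag{B.4}
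$$

because both sides are seminorms on $\mathbb R^p$ and the left side vanishes wherever the right side does.

**Step 2: Removing the large part of $y$.** Let

$$
B=\{i\mid y_i^\circ>0\}=\{i\mid u_i^\circ=0\},\qquad\mathcal U=(u^\circ+\mathcal S)\cap\mathbb R_+^p .
$$

Let $J\subseteq B$ be the set of coordinates that vanish on all of $\mathcal U$. Hoffman's bound gives $\operatorname{dist}(u,\mathcal U)\le C\epsilon_P$, so

$$
\|u_J\|\le C\epsilon_P .
$$

By convexity, some $u^+\in\mathcal U$ is positive in every coordinate outside $J$. Since $u^+-u^\circ\in\mathcal S$, (B.3) gives

$$
y^\top u^+=h+y^\top(u^+-u^\circ)\le h+(y^\circ)^\top(u^+-u^\circ)+C\epsilon_D\le C .
$$

As $y\ge0$, we obtain $\|y_{J^c}\|\le C$.

Define a linear function $\tilde y$ of $y$ by $\tilde y_J=\Pi_Jy_J$ and $\tilde y_{J^c}=y_{J^c}$. Then $y-\tilde y\in\mathcal S^\perp$. By (B.3), $\operatorname{dist}(y,\mathcal S^\perp)\le C$. Applying (B.4) with $I=J$ and $\omega=y$ therefore gives

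$$
\|\tilde y\|\le C .
$$

**Step 3: A contraction.** Put $\omega=\tilde y-y^\circ$. Then $\|\omega\|\le C$ and $\operatorname{dist}(\omega,\mathcal S^\perp)\le C\epsilon_D$. Since $u^\circ$ is positive outside $B$,

$$
\|\omega_{B^c}\|=\|y_{B^c}\|\le Ch\le C\gamma .
$$

So (B.4) gives the first of the following bounds:

$$
\|\Pi_B\omega_B\|\le C\gamma,\qquad\|u_B-\Pi_Bu_B\|\le C\epsilon_P,\qquad0\le u_i\le Cg\quad(i\in B).
$$

The second follows from (B.3) and $u_B^\circ=0$. The third follows from $y_B^\circ>0$.

Because $y_B^\circ=\tilde y_B-\omega_B$ and $\Pi_B$ is symmetric, we have the polynomial identity

$$
g=\sum_{i\in B\setminus J}u_iy_i+u_J^\top\tilde y_J-u_B^\top\Pi_B\omega_B-(u_B-\Pi_Bu_B)^\top\omega_B .
$$

Apply $\mathcal L$. The first sum vanishes. Each remaining term is a sum of products of affine functions, which (B.1) bounds coordinate by coordinate. This gives

$$
\mathcal L[g]\le C\epsilon_P+C\gamma\,\mathcal L[g]+C\epsilon_P .
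$$

Choose $c_0$ so small that $C\gamma\le1/2$. Then $\mathcal L[g]\le C\epsilon_P$. ∎

**Lemma B.2.** *There are $c_1,C>0$ with the following property. Let $a,b\in[1,\infty]$ with $a\wedge b<\infty$, and suppose $\delta:=\epsilon+\|\hat\mu-\mu_0\|_*\le c_1$. Then, for every $e$, every solution $Z$ of (3.2) satisfies*

$$
v_0-Z_{0v}\le C\Big[\delta+\iota_X\iota_Y\delta(a\wedge b)+\iota_Y1\{\delta b>c_1\}\min\{a,\delta b,W^-\}\Big],\tag{B.5}
$$

$$
Z_{0v}-v_0\le C\Big[\delta+\iota_X\iota_Y\delta(a\wedge b)+\iota_X1\{\delta a>c_1\}\min\{b,\delta a,W^+\}\Big].\tag{B.6}
$$

*Proof.* On $K$, the primal and dual residuals with respect to $\mu_0$ are at most $\delta\tau$ and $\delta\sigma$. Also, $1\le\tau\le2a$ and $1\le\sigma\le(p+1)b$. For sufficiently small $c_1\le c_0/(p+1)$, the following hold at every point of $K$.

(i) $v-v_0\le C\delta\tau$ and $v_0-v\le C\delta\sigma$. These follow from the computation in (B.2) and $g,h\ge0$.

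(ii) $|v-v_0|\le C(a\wedge b)$. Indeed, $|v|\le|\rho^\top x|+\delta\tau\le C\tau$, and similarly $|v|\le C\sigma$.

(iii) $v_0-v\le W^-+C\delta\tau$ and $v-v_0\le W^++C\delta\sigma$. These follow from Hoffman's bound for the two feasible sets.

(iv) If $\iota_X=0$, then $\tau\le C(1+(v_0-v)_+)$. If $\iota_Y=0$, then $\sigma\le C(1+(v-v_0)_+)$. For the first claim, apply Hoffman's bound to the bounded set $X^*=\{x\mid Mx\le\beta,\ \rho^\top x\ge v_0\}$. It gives $\tau\le C+C\delta\tau+C(v_0-v)_+$, and the term $C\delta\tau$ can be absorbed. The second claim follows in the same way from $Y^*$.

We prove (B.5). Facts (i)–(iv) and Lemma B.1 are symmetric in the primal and the dual, so the same argument proves (B.6). Put $D=v_0-Z_{0v}$, and assume $D>0$. Recall that the point $\mathcal L[z]\in K$ has last coordinate $Z_{0v}$.

**Case 1: $\iota_Y=0$.** At $\mathcal L[z]$, fact (iv) gives $\sigma\le C$. Then (i) gives $D\le C\delta$.

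**Case 2: $\iota_Y=1$ and $\delta b\le c_1$.** Put $\epsilon_P=\delta\sup_K\tau$ and $\epsilon_D=\delta\sup_K\sigma$, so that $\epsilon_D\le c_0$. If $\epsilon_P\le\epsilon_D$, apply Lemma B.1. Otherwise apply (i). In either case,

$$
D\le C(\epsilon_P\wedge\epsilon_D)\le C\delta(a\wedge b).
$$

This suffices when $\iota_X=1$. When $\iota_X=0$, fact (i) gives $v_0-v\le C$ on all of $K$. Then (iv) gives $\sup_K\tau\le C$, so $D\le C\epsilon_P\le C\delta$.

**Case 3: $\iota_Y=1$ and $\delta b>c_1$.** Facts (i) and (ii) give $D\le C(a\wedge\delta b)$.

If $\iota_X=0$, then (iii) and (iv) give $D\le W^-+C\delta(1+D)$. For small $c_1$, this implies $D\le2W^-+C\delta$. If $\iota_X=1$, then (iii) gives $D\le W^-+C\delta a$.

Finally, $s\wedge(t+t')\le(s\wedge t)+(s\wedge t')$ for nonnegative $s,t,t'$. Taking $s=a\wedge\delta b$ yields

$$
D\le C\min\{a,\delta b,W^-\}+C\delta+C\iota_X\delta(a\wedge b),
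$$

which is (B.5). ∎
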